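# Few Measurements, Many Examples: Worst-Case Generalization of DECONET via Locally Decodable Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalization bound of Kouni and Panagakis for the unfolding network DECONET scales like $\sqrt{NnL/s}$, for redundancy $N$, ambient dimension $n$, depth $L$ and $s$ examples. We ask whether the number $m$ of measurements can take the place of $Nn$. Consider signals in the unit ball, noiseless well-conditioned measurements, a fixed norm bound on the sparsifier and stable unit step sizes. For ISTA-net with a fixed threshold, we prove a bound that depends only on $m$, $s$ and a power of $L$. For DECONET no such bound exists. Once $m$ and $L$ exceed $(\log n)^{O(\log\log n)}$, the worst-case generalization error is at least of order $\min\{1,\sqrt{n/s}\}$ for all $N>n\ge 2m$, and every learning rule needs order $n$ examples. An upper bound matches this up to powers of $L$ and $\log s$. The lower bound rests on an explicit analysis operator that makes the network decode a Reed–Muller code.

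## I. Introduction

In *Compressed Sensing* (CS), a signal $x\in\mathbb R^n$ is to be recovered from $y=Ax\in\mathbb R^m$, where $m$ is much smaller than $n$. *Deep unfolding* turns $L$ iterations of a recovery algorithm into a network and fits its sparsifying transform to $s$ examples. ISTA-net [2] learns a synthesis dictionary in this way. DECONET [1] learns a redundant analysis operator $W\in\mathbb R^{N\times n}$ of bounded operator norm.

The generalization bounds for these and related networks [1]–[4] count parameters; see [5] for a recent survey. For DECONET they ask for about $NnL$ examples. Kouni and Panagakis [1] leave the tightness of this estimate open. They count its independence of $m$ as an advantage over ISTA-net, and they observe smaller generalization errors for DECONET in experiments.

The absence of $m$ suggests a different question. A decoder sees only $m$ numbers, its weights have bounded operator norm, and a neuron is nonlinear only if its input crosses a threshold. Thus only $O(m)$ neurons of the first layer can ever be nonlinear. Is the number of examples needed then polynomial in $m$ and $L$, whatever $n$ and $N$ are?

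We show that the answer depends on the sparsity model. Put
$$\tau_n=2^{36(\log_2\log_2 n)^2}=n^{o(1)}.$$
Our results hold under Assumption II.1. For unit step sizes, $n\ge2m$ and well-conditioned $A$, they read as follows.

1. In Section III we construct an analysis operator with which $\tau_n$ measurements select any one of order $n$ orthogonal directions in $\ker A$. DECONET makes this selection within $\tau_n$ layers.
2. In Section IV we deduce that DECONET needs order $n$ examples whenever $m,L\ge\tau_n$ (Theorem IV.5). This excludes even bounds that are quasi-polynomial in $m$ and $L$.
3. We prove an upper bound that is independent of $N$ and linear in $n$ (Theorem IV.6). For $L=n^{o(1)}$ it matches the lower bound up to $n^{o(1)}$. At depth $o(\log n/\log\log n)$, it shows that $mn^{o(1)}$ examples suffice.
4. For ISTA-net we prove a bound in terms of $m$, $L$ and the threshold alone. The two networks are therefore separated superpolynomially (Table I).

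| Network | Sparsity model | Earlier upper bound | This paper |
|---|---|---|---|
| ISTA-net | Synthesis | $n^{2+o(1)}$ [2] | at most $n^{o(1)}$ |
| DECONET | Analysis | $Nn^{1+o(1)}$ [1] | between $cn$ and $n^{1+o(1)}$ |

*Table I. Worst-case sample complexity for $\tau_n\le m,L\le n^{o(1)}$, unit step sizes and a fixed ISTA threshold.*

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm and $[\,\cdot\,;\cdot\,]$ for vertical concatenation. Soft thresholding $\mathcal S_\lambda(a)=\operatorname{sign}(a)(|a|-\lambda)_+$ and truncation $\mathcal T_1(a)=a-\mathcal S_1(a)$ act entrywise. The vector $a_J$ equals $a$ on the index set $J$ and is zero elsewhere. The projection onto the unit ball is $\psi$, and $\mathcal B_\Lambda=\{W\in\mathbb R^{N\times n}:\|W\|\le\Lambda\}$. Positive constants $c,C$ depend only on the parameters $\Lambda,\mu$ below.

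## II. Related Work: From Synthesis to Analysis Unfolding

### A. Synthesis Sparsity and ISTA-net

With unit step size, threshold $0<\lambda\le1$ and dictionary $\Psi$, the network of [2] starts from $z_0=0$ and computes
$$a_k=z_k+(A\Psi)^T(y-A\Psi z_k),\qquad z_{k+1}=\mathcal S_\lambda(a_k).$$
It returns $\psi(\Psi z_L)$. In [2], $\Psi$ is orthogonal and the generalization bound has order $\sqrt{n(n+m)\log L/s}$. We allow every $\Psi$ with $n$ rows and $\|\Psi\|\le1$.

Shultzman et al. [6] give dimension-free bounds for unfolded networks with a coordinate-averaged loss. They constrain the $\ell_1$-norms of the rows of the weights, which an operator norm bound does not control uniformly in the dimension.

### B. Analysis Sparsity and DECONET

The analysis model asks that $Wx$ be sparse, and it differs geometrically from the synthesis model [7]. DECONET unfolds a dual method [8] for minimizing $\|Wx\|_1+\frac\mu2\|x-A^Ty\|^2$ under the measurement constraint. We follow [1, Algorithm 1], which has step sizes $t_k^1,t_k^2$, multipliers $\theta_k$ and a noise level $\varepsilon$.

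**Assumption II.1.** We have $m<n<N$, $\|A\|\le1$, $\|x\|\le1$, $y=Ax$ and $\varepsilon=0$. The numbers $\Lambda>0$ and $\mu\ge1+\Lambda^2$ are fixed. Moreover, $t_k^1=t_k^2=\theta_k\in(0,1]$ and $\theta_0=1$.

This assumption is in force throughout. Its schedules are those that keep $t_k^i/\theta_k$ at the initial value $1$, and they satisfy the step size conditions of [1]. We call $T=\sum_{k<L}\theta_k$ the *effective depth*. Unit step sizes give $T=L$.

Set $K=[W;-A]$ and
$$x(v)=A^Ty+\mu^{-1}K^Tv,\qquad P=I-\mu^{-1}KK^T,\qquad B=[-WA^T;AA^T-I].$$
Then $\|K\|,\|B\|\le\sqrt\mu$ and $\|P\|\le1$. Let $\sigma$ apply $\mathcal T_1$ to the first $N$ coordinates and leave the last $m$ unchanged. Starting from $z_0=u_0=0$, the layers are
$$\begin{aligned}w_k&=(1-\theta_k)u_k+\theta_kz_k,& a_k&=Pw_k+By,\\ z_{k+1}&=\sigma(a_k),& u_{k+1}&=(1-\theta_k)u_k+\theta_kz_{k+1}.\end{aligned}\tag{1}$$
The decoder is $h_W(y)=\psi(x(w_L))$. By induction,
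$$\|w_k\|\le\sqrt\mu\,k,\qquad \|a_k\|\le\sqrt\mu\,(k+1)\qquad(\|y\|\le1).\tag{2}$$

## III. A Reed–Muller Analysis Operator

The measurements will hold the graph of a low-degree polynomial. The operator routes this graph down a binary tree and reads one coefficient at each level. Every wrong turn disagrees with almost all of the graph, so a short dual vector can block all wrong turns although the tree is exponentially large.

Reading a value from the restriction to a line is the classical local decoder for Reed–Muller codes [9]. Applying it to a whole graph at once has a quantum analogue in the work of Raz [10]. Polynomial graphs were used as incoherent vectors by DeVore [11], and our dual vector is in the spirit of the dual witnesses of LP decoding [12].

### A. Polynomials and Lines

Fix integers $\kappa\ge12$ and $1\le D\le2^{\kappa-1}$. Let $q$ be the power of two in $[2\kappa2^\kappa,4\kappa2^\kappa)$, and let $\mathbb F$ be the field with $q$ elements. Put $Q=q^{2\kappa}$ and $E=3\kappa\log_2q$. Then
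$$q\le2^{3\kappa/2},\qquad \kappa(D+1)\le q/2,\qquad D+E\le2^\kappa\le\tbinom{2\kappa}{\kappa}.\tag{3}$$
Choose distinct $\kappa$-element subsets $S_1,\dots,S_{D+E}$ of $\{1,\dots,2\kappa\}$. Let $\mathcal G$ consist of the $q^{3\kappa+1}2^D$ polynomials
$$g(t)=g_0+\sum_{j=1}^{D+E}g_j\prod_{i\in S_j}t_i,\qquad g_0\in\mathbb F,\quad g_1,\dots,g_{D+E}\in\{0,1\}.$$

A *$j$-line* is a set $\{t+X\mathbf 1_{S_j}:X\in\mathbb F\}$. The $Q/q$ distinct $j$-lines partition $\mathbb F^{2\kappa}$. For a polynomial $\pi$ of degree at most $\kappa$ on such a line, let $\pi_*$ be its coefficient of $X^\kappa$. It does not depend on the base point $t$. Since $|S_j\cap S_{j'}|<\kappa$ for $j'\ne j$, the restriction of $g$ to any $j$-line has $\pi_*=g_j$.

### B. The Decoding Hypergraph

For $0\le j\le D$, the vertices of level $j$ are the triples
$$\nu=(b,t,\beta)\in\{0,1\}^j\times\mathbb F^{2\kappa}\times\mathbb F.$$
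Their *height* is $\ell_\nu=D+1-j$. An edge has a set of tails and a set of heads. There are three kinds of edges.

- **Sources.** Each vertex of level $0$ is the only head of one edge with no tails.
- **Inner edges.** Take $1\le j\le D$, a word $b\in\{0,1\}^{j-1}$, a $j$-line $Y$, and a polynomial $\pi$ on $Y$ of degree at most $\kappa$ with $\pi_*\in\{0,1\}$. The corresponding edge has tails $(b,t,\pi(t))$ and heads $((b,\pi_*),t,\pi(t))$, for $t\in Y$.
- **Terminals.** Each $g\in\mathcal G$ gives an edge with no heads and with tails $((g_1,\dots,g_D),t,g(t))$, for $t\in\mathbb F^{2\kappa}$.

Take $r$ disjoint copies of this hypergraph. Together they have $rQq$ sources and
$$M=rq^{3\kappa+1}2^D\tag{4}$$
terminals. The number of inner edges is $r\sum_{j=1}^D2^{j-1}(Q/q)\,2q^\kappa\le M$. From now on $g$ denotes a terminal, that is, a polynomial together with its copy.

Let $|e|$ be the number of tails of an edge $e$. The incidence matrix $H$ has $H_{\nu e}=1$ for tails, $-1$ for heads and $0$ otherwise.

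Given $g$, call the vertices $((g_1,\dots,g_j),t,g(t))$ of its copy *true*. An edge is *true* if all its vertices are, and *false* otherwise. Put $p_\nu=\ell_\nu$ on true vertices and $p_\nu=0$ elsewhere.

**Lemma III.1.** *The indicator vector of the true edges lies in $\ker H$. For every edge $e$ other than a source,*
$$(H^Tp)_e=|e|\ \text{ if $e$ is true},\qquad |(H^Tp)_e|\le|e|/2\ \text{ if $e$ is false}.$$

*Proof.* The true edges are $Q$ sources, the terminal $g$, and the $DQ/q$ inner edges with $b=(g_1,\dots,g_{j-1})$ and $\pi=g|_Y$. The $j$-lines form a partition, so each true vertex is a head of exactly one true edge and a tail of exactly one. This proves the first claim. Heights drop by one along an inner edge and equal one at level $D$, which gives the equality.

Edges in other copies meet no true vertex. In the copy of $g$, a false inner edge has either a wrong word $b$ or $\pi\ne g|_Y$. It therefore has at most $\kappa$ true tails and at most $\kappa$ true heads. Hence $(H^Tp)_e$ is a difference of two numbers in $[0,\kappa(D+1)]$, and (3) applies.

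A nonzero polynomial of degree at most $\kappa$ vanishes on at most a fraction $\kappa/q$ of $\mathbb F^{2\kappa}$, by the Schwartz–Zippel lemma. So a false terminal has at most $\kappa Q/q\le Q/2$ true tails, each of height one. ∎

### C. The Operator and Its Certificates

Set $\rho=\lceil3\mu^2/\Lambda^2\rceil$. Suppose that $A$ has rank $m$ and that
$$n\ge2m,\qquad rQq\le m,\qquad14\rho M\le n.\tag{5}$$
We can then choose orthonormal vectors $\varphi_e\in\mathbb R^n$, lying in $(\ker A)^\perp$ for sources and in $\ker A$ for all other edges. Put $\alpha_e=1/2$ for terminals and $\alpha_e=1/(2\sqrt Q)$ otherwise. Define signals $x_g$ and row vectors $G_\nu$ by
$$x_g=\sum_{e\text{ true for }g}\alpha_e\varphi_e,\qquad G_\nu=\sum_e\alpha_e^{-1}H_{\nu e}\varphi_e^T.$$

For every edge other than a source, let
$$\omega_e=\frac{\mu|e|}{2Q\alpha_e}-\mu\alpha_e.$$
This equals $\mu/2$ for terminals and $\mu(q-\frac12)/\sqrt Q$ for inner edges. In both cases
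$$\frac{\mu|e|}{4Q\alpha_e}\le\omega_e\le\frac\mu2.\tag{6}$$
The operator $W$ has the following rows, padded with zero rows:

- $\rho$ copies of $(\omega_e/\rho)\varphi_e^T$, for each edge $e$ other than a source;
- $\rho q^\kappa\ell_\nu^2$ copies of $\dfrac{\mu}{2Q\rho q^\kappa\ell_\nu}G_\nu$, for each vertex $\nu$.

A *certificate* for a signal $x$ is a vector $\zeta\in[-1,1]^N$ such that $\zeta_i=\operatorname{sign}(Wx)_i$ whenever $(Wx)_i\neq0$, and $\mu x+W^T\zeta\perp\ker A$.

**Proposition III.2.** *Under (5), $W\in\mathcal B_\Lambda$. For every terminal $g$, we have $\|x_g\|\le1$, the vector $Wx_g$ has at most $\rho Q$ nonzero entries, and $x_g$ has a certificate with $\|\zeta\|^2\le2\rho q^{3\kappa+3}$.*

*Proof. Number of rows.* There are at most $2\rho M$ edge rows. Since $\sum_{j=0}^D2^j(D+1-j)^2\le12\cdot2^D$, there are at most $12\rho M$ vertex rows. The total is at most $n<N$.

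*Norm.* Split $H$ into its nonterminal columns $H'$ and its terminal columns $H''$. A vertex meets at most $3q^{\kappa-1}$ nonterminal edges, and each of these has at most $2q$ vertices. A vertex of level $D$ meets exactly $2^E=q^{3\kappa}$ terminals, because its value $\beta$ determines $g_0$ once the other coefficients are chosen. Each terminal has $Q$ vertices.

The squared operator norm is at most the product of the largest absolute row and column sums. Hence the matrix $G$ with rows $G_\nu$ satisfies
$$\|G\|^2\le4Q\|H'\|^2+4\|H''\|^2\le24Qq^\kappa+4Qq^{3\kappa}\le8Q^2q^\kappa.$$
Together with (6), this gives
$$W^TW=\sum_e\frac{\omega_e^2}{\rho}\varphi_e\varphi_e^T+\frac{\mu^2}{4Q^2\rho q^\kappa}G^TG\preceq\frac{9\mu^2}{4\rho}I\preceq\Lambda^2I.$$

*Signals.* We have $\|x_g\|^2=\frac14+\frac{Q+DQ/q}{4Q}\le1$. Lemma III.1 gives $Gx_g=0$. Thus $Wx_g$ is positive on the $\rho(DQ/q+1)\le\rho Q$ rows of true edges and zero elsewhere.

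*Certificate.* Let $\zeta$ equal $-1$ on the rows of true vertices and $0$ on the other vertex rows and on the padding. On the rows of an edge $e$, let it equal
$$\zeta_e=1\ \text{ if $e$ is true},\qquad \zeta_e=\frac{\mu(H^Tp)_e}{2Q\alpha_e\omega_e}\ \text{ if $e$ is false}.$$
Lemma III.1 and (6) give $|\zeta_e|\le1$. For every edge other than a source,
$$\langle\mu x_g+W^T\zeta,\varphi_e\rangle=\mu\alpha_e\mathbf 1[e\text{ true}]+\omega_e\zeta_e-\frac{\mu(H^Tp)_e}{2Q\alpha_e}=0.$$
So $\mu x_g+W^T\zeta$ lies in the span of the source vectors, and $\zeta$ is a certificate.

It remains to count its nonzero entries. The $(D+1)Q$ true vertices have at most $\rho q^{3\kappa+3}$ rows. If $\zeta_e\ne0$, then $e$ meets a true vertex. At most $3q^{3\kappa}$ inner edges do so. A terminal that does so shares its copy and the bits $g_1,\dots,g_D$ with $g$, which leaves $q^{3\kappa+1}$ possibilities. The total is at most $2\rho q^{3\kappa+3}$. ∎

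The certificates have size $2^{O(\kappa^2)}$, whereas $M$ can be doubly exponential in $\kappa$. This gap drives the lower bound.

## IV. Generalization Analysis

### A. Hypothesis Classes and Sample Complexity

Let $\mathcal H^L=\{h_W:W\in\mathcal B_\Lambda\}$, and let $\mathcal I^L$ be the class of ISTA-net decoders from Section II-A. For independent samples $x_1,\dots,x_s$ from a distribution $\mathcal D$ on the unit ball, put
$$\mathcal L(h)=\mathbb E\|h(Ax)-x\|^2,\qquad\hat{\mathcal L}(h)=\frac1s\sum_{i=1}^s\|h(Ax_i)-x_i\|^2,$$
$$\mathrm{GE}_s(\mathcal H,\mathcal D)=\mathbb E\sup_{h\in\mathcal H}\big(\mathcal L(h)-\hat{\mathcal L}(h)\big).$$
The loss lies in $[0,4]$. By McDiarmid's inequality, the supremum is within $\sqrt{8\log(2/\delta)/s}$ of its mean with probability at least $1-\delta$. Our estimates therefore also apply to high-probability bounds such as those of [1].

The *sample complexity* $s^*(\mathcal H)$ is the least $s$ such that $\mathrm{GE}_s(\mathcal H,\mathcal D)\le1/10$ for all $\mathcal D$.

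### B. Convergence of DECONET's Outputs

A short certificate yields recovery at a depth independent of the dimensions. We adapt the standard analysis of projected gradient descent [13] to the averaging in (1).

**Lemma IV.1.** *Let the singular values of $A$ lie in $[1/2,1]$, and let $W\in\mathcal B_\Lambda$. If $\|x^*\|\le1$ and $x^*$ has a certificate $\zeta$, then*
$$\|h_W(Ax^*)-x^*\|^2\le C(1+\|\zeta\|^2)/\sqrt T.$$

*Proof.* Let $y=Ax^*$, $\mathcal C=[-1,1]^N\times\mathbb R^m$ and $F(v)=\frac\mu2\|x(v)\|^2+\langle[0;y],v\rangle$. The function $F$ is convex, and its Hessian is at most $I$. The point $v^+=\sigma(Pv+By)$ is the projection of $v-\nabla F(v)$ onto $\mathcal C$.

By the certificate condition, there is $\zeta'$ with $A^T\zeta'=\mu(A^TA-I)x^*-W^T\zeta$. Put $v^*=[-\zeta;\zeta']$. The bound on the singular values gives $R:=\|v^*\|\le C(1+\|\zeta\|)$.

We have $x(v^*)=x^*$ and $\nabla F(v^*)=[Wx^*;0]$. Hence $\langle\nabla F(v^*),v-v^*\rangle\ge0$ on $\mathcal C$, and expanding $F$ gives
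$$f(v):=F(v)-F(v^*)\ge\tfrac\mu2\|x(v)-x^*\|^2\qquad(v\in\mathcal C).\tag{7}$$
Convexity also gives $f(0)\le\|\nabla F(0)\|R\le\sqrt\mu R$.

The map $v\mapsto v^+$ is nonexpansive and fixes $v^*$. So all $z_k,u_k,w_k$ lie in $\mathcal C$, within distance $R$ of $v^*$. For such a point $v$, the point $v^+$ minimizes
$$F(v)+\langle\nabla F(v),v'-v\rangle+\tfrac12\|v'-v\|^2$$
over $v'\in\mathcal C$. This expression lies between $F(v')$ and $F(v')+\frac12\|v'-v\|^2$. Taking $v'=(1-\alpha)v+\alpha v^*$ with $\alpha=T^{-1/2}$ yields
$$f(v^+)\le(1-\alpha)f(v)+\alpha^2R^2/2.$$
Thus the convex function $V=(f-\alpha R^2/2)_+$ satisfies $V(v^+)\le(1-\alpha)V(v)$.

Let $V_k=\max\{V(z_k),V(u_k)\}$. By (1) and convexity,
$$V(w_k)\le V_k,\qquad V(z_{k+1})\le(1-\alpha)V_k,\qquad V(u_{k+1})\le(1-\alpha\theta_k)V_k.$$
Consequently $V_{k+1}\le(1-\alpha\theta_k)V_k$, and
$$f(w_L)\le\frac{R^2}{2\sqrt T}+e^{-\sqrt T}\sqrt\mu R.$$
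The claim follows from (7), because $\psi$ is nonexpansive and fixes $x^*$. ∎

### C. Active Coordinates

A coordinate $i\le N$ of DECONET is *active* if $|a_{k,i}|>1$ for some $k<L$ and some $\|y\|\le1$. For ISTA-net, use the threshold $\lambda$ in place of $1$. Let $J$ denote the set of active coordinates.

**Lemma IV.2.** *For DECONET, $|J|\le\min\{n\Lambda^2L^4,\ m(4\mu L^2)^L\}$. For ISTA-net, $|J|\le m/\lambda^2$.*

*Proof.* Consider DECONET, and let $W_i$ be the $i$-th row of $W$. By (2), $\|x(w_k)\|\le L$ for $k<L$. Since $a_{k,i}=w_{k,i}-W_ix(w_k)$, induction gives $|a_{k,i}|\le L^2\|W_i\|$. The first bound follows from $\|W\|_F^2\le n\Lambda^2$.

For the second bound, we build increasing subspaces $\mathcal V_k$ that contain $z_k,u_k$ for all $\|y\|\le1$. Start with $\mathcal V_0=\operatorname{range}B$, and note that $a_k\in\mathcal U_k:=\mathcal V_k+P\mathcal V_k$. If $|a_{k,i}|>1$ for some $y$, then by (2) the projection of the $i$-th basis vector onto $\mathcal U_k$ has squared norm above $1/(\mu L^2)$. These squared norms sum to $\dim\mathcal U_k$, so there are at most $\mu L^2\dim\mathcal U_k$ such indices.

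Adjoin their basis vectors to $\mathcal U_k$ to obtain $\mathcal V_{k+1}$. This space contains $z_{k+1}$ and $u_{k+1}$, and $\dim\mathcal V_{k+1}\le4\mu L^2\dim\mathcal V_k$. Finally, $|J|\le\dim\mathcal V_L$.

ISTA does not increase $\frac12\|y-A\Psi z\|^2+\lambda\|z\|_1$, so its residuals have norm at most one. When coordinate $i$ first crosses the threshold, we have $z_{k,i}=0$. Column $i$ of $A\Psi$ must therefore have norm above $\lambda$. Now use $\|A\Psi\|_F^2\le m$. ∎

### D. Covering Numbers and Chaining

We now show that each active coordinate costs only a power of $L$, rather than the $n$ parameters in its row. We cover the layers one after another, as in [14], and use the sparsity of the nonlinear terms, as [15] does for one hidden layer. The next lemma is a version of Zhang's covering bound [16].

**Lemma IV.3.** *Let $\phi_1,\dots,\phi_s$ be vectors of norm at most $b$, and let $a,\eta>0$. There is a set of at most $(2s+1)^{a^2b^2/\eta^2}$ vectors that contains, for every $\|w\|\le a$, some $w'$ with $\max_i|\langle w-w',\phi_i\rangle|\le\eta$.*

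*Proof.* Start from $w'=0$. While some index $i$ violates the inequality, add $\pm\eta b^{-2}\phi_i$ to $w'$, with the sign of $\langle w-w',\phi_i\rangle$. Each step lowers $\|w-w'\|^2$ by at least $\eta^2/b^2$. So there are at most $a^2b^2/\eta^2$ steps, each of $2s$ possible types. ∎

**Proposition IV.4.** *Let $\mathcal H$ be $\mathcal I^L$, or $\mathcal H^L$ with $\lambda=1$. If $d\ge m$ and every network in $\mathcal H$ has $|J|\le d$, then for all $\mathcal D$,*
$$\mathrm{GE}_s(\mathcal H,\mathcal D)\le C\lambda^{-1}L^{11/2}\sqrt{d/s}\,\log^{3/2}(2s).$$

*Proof.* On the unit ball, both networks have the form (1) with a nonexpansive activation. It is $a-\mathcal S_1(a_J)$ for DECONET and $\mathcal S_\lambda(a_J)$ for ISTA-net. Both satisfy (2). Their unclipped outputs are $Ow_L+O'y$, with $\|O\|,\|O'\|\le1$.

*Linear representation.* Number the elements of $J$ consecutively, and replace the term $\mathcal S_\lambda((a_k)_J)$ by a free input $\xi_k\in\mathbb R^d$. Put $\phi_k=[y;\xi_0;\dots;\xi_{k-1}]$. The recursion is now linear. Hence $a_k=\Gamma_k\phi_k$ and the unclipped output is $\Gamma\phi_L$, for matrices that depend only on the network. Since $\|w_k\|\le\sqrt\mu k\|y\|+\sum_{j<k}\|\xi_j\|$, we have $\|\Gamma_k\|,\|\Gamma\|\le CL$.

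*Hidden layers.* Fix the sample and $0<\gamma\le4$, and put $\eta=\lambda\gamma/(16\sqrt\mu L^2)$. We define approximate inputs $\tilde\xi_k$ on the sample recursively. Given the $s$ vectors $\tilde\phi_k$, replace each row of $\Gamma_k$ indexed by $J$ with its approximation from Lemma IV.3 at accuracy $\eta$. Apply these rows to $\tilde\phi_k$ and then apply $\mathcal S_\lambda$. This defines $\tilde\xi_k$, with unused entries set to zero.

Let $\tilde a_k=\Gamma_k\tilde\phi_k$. The entries of $\tilde\xi_k$ and of $\mathcal S_\lambda((\tilde a_k)_J)$ differ by at most $\eta$. Both vanish unless $|\tilde a_{k,i}|>\lambda/2$, which holds for at most $4\|\tilde a_k\|^2/\lambda^2$ indices. The two vectors are therefore within $2\eta\|\tilde a_k\|/\lambda$ of each other. Also $\|\tilde\xi_k\|\le\|\tilde a_k\|$, because $\eta\le\lambda$.

Let $\Delta_k$ be the larger of the resulting errors in $z_k$ and $u_k$. Nonexpansiveness gives
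$$\Delta_{k+1}\le\Delta_k+\frac{2\eta}{\lambda}\big(\sqrt\mu L+\Delta_k\big).$$
By induction, $\Delta_k\le k\gamma/(4L)$, $\|\tilde a_k\|\le2\sqrt\mu L$ and $\|\tilde\phi_k\|\le CL^{3/2}$.

Each covering set depends only on the sample and on earlier choices, and at most $Ld$ rows are replaced. The logarithm of the number of possible sequences of choices is thus at most
$$Ld\cdot CL^5\eta^{-2}\log(2s)\le CdL^{10}\lambda^{-2}\gamma^{-2}\log(2s).$$

*Output.* Replacing the unclipped output by $\tilde x=\Gamma\tilde\phi_L$ moves it by at most $\gamma/4$, and so changes the loss by at most $\gamma$. The new loss is
$$\min\{\beta,1\}-\frac{2\alpha}{\sqrt{\max\{\beta,1\}}}+\|x\|^2,$$
where
$$\alpha=\langle\tilde x,x\rangle=\langle\Gamma,x\tilde\phi_L^T\rangle,\qquad\beta=\|\tilde x\|^2=\langle\Gamma^T\Gamma,\tilde\phi_L\tilde\phi_L^T\rangle.$$
On the convex region $\alpha^2\le\beta$, this expression is Lipschitz with an absolute constant.

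The matrix $\Gamma$ has at most $2Ld$ columns. Hence $\|\Gamma\|_F^2\le CdL^3$ and $\|\Gamma^T\Gamma\|_F^2\le CdL^5$. Two more uses of Lemma IV.3 determine $\alpha$ and $\beta$ on the sample to accuracy $\gamma$. They add at most $CdL^{11}\gamma^{-2}\log(2s)$ to the logarithmic count.

Networks that lead to the same choices have losses within $C\gamma$ at every sample point. After rescaling $\gamma$, the covering numbers of the loss class in the maximum norm satisfy
$$\log\mathcal N(\gamma)\le CdL^{11}\lambda^{-2}\gamma^{-2}\log(2s).$$
Symmetrization and Dudley's inequality [14, Lemma A.5] bound $\mathrm{GE}_s$ by
$$\frac C{\sqrt s}\Big(1+\mathbb E\int_{1/\sqrt s}^4\sqrt{\log\mathcal N(\gamma)}\,d\gamma\Big),$$
which gives the claim. ∎

### E. Generalization Error Bounds

Define
$$\Phi(\tau)=2^{2^{\sqrt{\log_2\tau}/6}},$$
$$d_-=\min\big\{n,\ m\,\Phi(\min\{m,T\})\big\},\qquad d_+=\min\big\{n,\ m(4\mu L^2)^L\big\}.$$
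The function $\Phi$ grows faster than $\exp((\log\tau)^a)$ for every fixed $a$. Moreover $\Phi(\tau_n)=n$, so $d_-=n$ whenever $m,T\ge\tau_n$.

**Theorem IV.5.** *There are $c,\tau_0>0$, depending only on $\Lambda$ and $\mu$, with the following property. Let Assumption II.1 hold, let $n\ge2m$ and $m,T\ge\tau_0$, and let $A$ be any matrix with singular values in $[1/2,1]$.*

*(a) There is a distribution $\mathcal D$ such that, for all $s\ge1$,*
$$\mathrm{GE}_s(\mathcal H^L,\mathcal D)\ge\frac18\min\Big\{1,\sqrt{cd_-/s}\Big\}.$$

*(b) Consider any rule, possibly randomized, that maps $s\le cd_-/2$ examples to an arbitrary decoder. There is a distribution on which its expected true loss is at least $1/8$. Yet some $W'\in\mathcal B_\Lambda$ satisfies, for every $x$ in the support,*
$$\|h_{W'}(Ax)-x\|^2\le T^{-1/4},\qquad|\operatorname{supp}(W'x)|\le\sqrt m.$$

*(c) If $m/\lambda^2\le cd_-/2$, then on the distribution in (b), every ISTA-net of any depth has true loss at least $1/8$.*

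*Proof. Parameters.* Put $\tau=\min\{m,T\}$ and $\kappa=\lfloor\sqrt{\log_2\tau}/5\rfloor$. For large $\tau_0$, we have $\kappa\ge12$ and $2^{2^{\kappa-1}}\ge\Phi(\tau)$. By (3),
$$q^{3\kappa+3}\le2^{5\kappa^2}\le\tau^{1/5}.$$

Let $r$ range over $1,\dots,\lfloor m/(Qq)\rfloor$ and $D$ over $1,\dots,2^{\kappa-1}$. The smallest value of $M$ in (4) is at most $m^{1/5}\le n/(14\rho)$. The largest is at least $m\Phi(\tau)$. Raising $r$ or $D$ by one at most doubles $M$. We can therefore satisfy (5) with $M\ge cd_-$, where $c=1/(28\rho)$.

Let $W$ be the resulting operator, and put $y_g=Ax_g$. For large $\tau_0$, Proposition III.2 and Lemma IV.1 give
$$\|h_W(y_g)-x_g\|^2\le CT^{1/5-1/2}\le T^{-1/4}\le\tfrac1{64},\qquad|\operatorname{supp}(Wx_g)|\le\sqrt m.\tag{8}$$

*Signs.* For $\epsilon\in\{\pm1\}^M$, let $U_\epsilon$ multiply each terminal vector $\varphi_g$ by $\epsilon_g$ and fix the orthogonal complement of these vectors. Then $AU_\epsilon=A$. Replacing $W$ by $WU_\epsilon\in\mathcal B_\Lambda$ changes neither $P$ nor $B$, so
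$$h_{WU_\epsilon}=U_\epsilon h_W.\tag{9}$$
Write $x_g=\bar x_g+\frac12\varphi_g$. Then $U_\epsilon\bar x_g=\bar x_g$ and $A\bar x_g=y_g$.

*(a)* Let $\mathcal D$ be the law of $\bar x_g+\frac\delta2\varphi_g$, where $g$ is a uniform terminal and $\delta$ an independent uniform sign. By (9), the loss of $h_{WU_\epsilon}$ at this point is
$$\|h_W(y_g)-\bar x_g\|^2+\tfrac14-\delta\epsilon_g\langle h_W(y_g),\varphi_g\rangle.$$
The first two terms do not depend on $\epsilon$, so they contribute zero to the expected supremum. The inner product is at least $1/4$ by (8).

Let $Z_g$ be the sum of the signs $\delta$ over the examples with terminal $g$. Choosing $\epsilon_g$ with $\epsilon_gZ_g=|Z_g|$ gives
$$\mathrm{GE}_s(\mathcal H^L,\mathcal D)\ge\frac M{4s}\,\mathbb E|Z_g|.$$
We have $\mathbb EZ_g^2=s/M$ and $\mathbb EZ_g^4\le s/M+3(s/M)^2$. Hölder's inequality gives $\mathbb E|Z_g|\ge(\mathbb EZ_g^2)^{3/2}(\mathbb EZ_g^4)^{-1/2}$. Therefore
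$$\mathrm{GE}_s(\mathcal H^L,\mathcal D)\ge\frac1{4\sqrt{1+3s/M}}\ge\frac18\min\Big\{1,\sqrt{M/s}\Big\}.$$

*(b)* Let $\mathcal D_\epsilon$ be uniform on the signals $U_\epsilon x_g$. By (8) and (9), $W'=WU_\epsilon$ has the stated properties.

Now draw $\epsilon$ uniformly. At least half of the terminals do not occur in the sample. For each of them, $\epsilon_g$ is independent of the rule's prediction at $y_g$. The expected squared error along $\varphi_g$ is then at least $1/4$. So the average true loss is at least $1/8$, and some $\epsilon$ attains this.

*(c)* By Lemma IV.2, the outputs of an ISTA-net lie in a subspace of dimension at most $m/\lambda^2\le M/2$. Let $\mathcal V$ be its projection onto the span of the terminal vectors. The true loss under $\mathcal D_\epsilon$ is at least
$$\frac1{4M}\sum_g\operatorname{dist}(\varphi_g,\mathcal V)^2=\frac{M-\dim\mathcal V}{4M}\ge\frac18.\qquad∎$$

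The hypothesis on $A$ covers all matrices with orthonormal rows. For $m\le n/25$, it also covers a standard Gaussian matrix divided by $\sqrt{2n}$, with high probability. The hard distribution depends on $A$.

Part (a) extends to noise parameters $0<\varepsilon\le1/(8L\sqrt m)$. Indeed, the additional soft thresholding in [1] preserves (9) and moves the output by at most $L\varepsilon\sqrt m\le1/8$. The inner product in the proof thus stays at least $1/4$.

**Theorem IV.6.** *Under Assumption II.1, for all $\mathcal D$ and $s\ge1$,*
$$\mathrm{GE}_s(\mathcal H^L,\mathcal D)\le CL^8\sqrt{d_+/s}\,\log^{3/2}(2s),$$
$$\mathrm{GE}_s(\mathcal I^L,\mathcal D)\le C\lambda^{-2}L^6\sqrt{m/s}\,\log^{3/2}(2s).$$

*Proof.* By Lemma IV.2, Proposition IV.4 applies with $d\le CL^4d_+$ and with $d=\lceil m/\lambda^2\rceil$, respectively. ∎

**Corollary IV.7.** *Under the hypotheses of Theorem IV.5,*
$$cd_-\le s^*(\mathcal H^L)\le CL^{16}d_+\log^3(2Ld_+).$$
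*In particular, the following hold as $n\to\infty$.*

1. *If $m,T\ge\tau_n$ and $L=n^{o(1)}$, then $cn\le s^*(\mathcal H^L)\le n^{1+o(1)}$ for every $N>n$.*
2. *If in addition $m=n^{o(1)}$ and $\lambda\ge n^{-o(1)}$, then $s^*(\mathcal I^L)\le n^{o(1)}$.*
3. *If $L=o(\log n/\log\log n)$, then $s^*(\mathcal H^L)\le mn^{o(1)}$.*
4. *For fixed $a,b>0$, no bound $\mathrm{GE}_s(\mathcal H^L,\mathcal D)\le C\exp((\log(mL))^a)\,s^{-b}$ holds uniformly in $m,L,n,s$ and $\mathcal D$.*

*Proof.* The display and items 1–3 follow by solving the bounds of Theorems IV.5(a) and IV.6 for $s$. For item 4, take unit step sizes, $m=L=\lceil\tau_n\rceil$ and $s=\lfloor cn\rfloor$. The proposed bound tends to zero, while Theorem IV.5(a) gives at least $1/8$. ∎

**Comparison with related work.** In the regime of item 1, the factor $Nn$ of [1] can be lowered to $n^{1+o(1)}$, and it cannot be lowered to $o(n)$. Item 2 shows that the advantage over ISTA-net observed in [1] has no distribution-free counterpart there. This does not contradict those experiments. Theorem IV.5(c) shows that the additional examples pay for additional expressive power.

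The closest lower bounds that we know concern one hidden layer. Vardi, Shamir and Srebro [17] show that an operator norm bound does not remove the dependence on width, provided that the input dimension is large. Li et al. [15] obtain a dependence on width in logarithmic input dimension, using the same final moment calculation as our part (a). They bound each row separately, so the operator norm of their weights grows with the width.

In our setting, both the input dimension and the operator norm are small. Lemma IV.2 shows that no construction of bounded depth can then succeed, so the capacity has to be built up across layers.

## V. Conclusion and Future Work

We determined the worst-case sample complexity of DECONET to be $n^{1+o(1)}$ under Assumption II.1, for well-conditioned $A$, $\tau_n\le m\le n/2$ and $\tau_n\le T\le L\le n^{o(1)}$. Taking few measurements limits the number of examples that ISTA-net needs. It does not do so for DECONET in this regime, because an analysis operator can implement a decoder for an error-correcting code.

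Several questions remain. For $m=\lceil\tau_n\rceil$ and unit step sizes, the depth at which order $n$ examples become necessary lies between order $\log n/\log\log n$ and $(\log n)^{O(\log\log n)}$. We have not closed this gap. Our constants are large and the powers of $L$ are not optimized, so the results are asymptotic. Finally, the lower bound needs a large effective depth, and it does not cover the geometrically decaying step sizes used in the experiments of [1].
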